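# Detecting Changes in the Optimal Policy by Cost Minimization Requires Most of the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study change point detection in reinforcement learning by segment costs, where a loss is minimized over the transitions in each candidate segment. The recent stationarity test of Li, Shi, Wu and Fryzlewicz is model-free but is not of this form. We ask how many parameters a cost needs in order to respond to every change in the optimal policy. With $d$ states, $m$ actions and any discount factor in $(0,1)$, the answer is $(m-\frac12)d(d-1)$, up to an additive error of $d-1$. The whole transition kernel has $md(d-1)$ parameters, and at discount factor zero no continuous parameter is needed. The lower bound covers every loss built from arithmetic operations, exponentials, logarithms and maxima, with no assumption of convexity, smoothness or uniqueness of the minimizer. It also applies to learning an optimal policy by empirical risk minimization. We further show that any cost that ignores changes in the sampling design and responds to all changes in the optimal policy must respond to all changes in the model.

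## 1 Introduction

Reinforcement learning (RL; Sutton and Barto, 2018) is often applied to data logged while the environment drifts, so the analyst must decide which observations can be pooled. Li, Shi, Wu and Fryzlewicz (2022), hereafter LSWF, distinguish stationarity of the model, of the optimal Q-function and of the optimal policy. They test the second by comparing fitted Q-iteration estimates on the two sides of each candidate change point. Other procedures target the model (Alegre et al., 2021; Wang et al., 2023) or the distribution of the observations (Padakandla et al., 2020).

Their mobile health application shows why the distinction matters. The effect of an activity prompt may fade and then reverse, and this calls for a new policy. Sleep patterns may also shift without affecting the best action. An alarm in that case only discards useful data.

Much of the change point literature follows a different template from LSWF. One chooses a loss, defines the cost of a segment as its minimized total loss, and splits the data when doing so lowers the cost enough. Likelihood ratio tests and penalized segmentation have this form (Killick et al., 2012; Truong et al., 2020). It is natural to ask whether the test of LSWF has a model-free counterpart of this kind. We make the request as modest as possible: the cost need only respond when the *optimal policy* changes.

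Our statistical contributions are the following.

1. We determine the least number of parameters of such a cost to within $d-1$ (Theorems 3.1 and 4.1). Each additional action costs $d(d-1)$ parameters, the size of its transition matrix.
2. We show that any such cost raises alarms under the null hypothesis of LSWF when $d\ge3$ (Theorem 4.2). If it also ignores changes in the design, it responds to every change in the model (Theorem 4.3).

Our technical contributions are the following.

1. We develop an elimination argument that starts where all actions are tied and gains $d-1$ dimensions each time one action is made suboptimal (Lemma A.2).
2. We show that a tame convex function whose affine pieces respect the sign of a $d\times d$ determinant has Hessian rank at least $d(d-1)/2$ somewhere (Lemma A.3).

The squared temporal difference error is known to have the wrong minimizer (Baird, 1995; Sutton and Barto, 2018, Chapter 11). Laha et al. (2024) show that broad classes of concave surrogates are inconsistent for two-stage treatment regimes. These results concern particular forms of loss, whereas we allow arbitrary auxiliary parameters.

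Counting such parameters is the subject of elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021) and of convex calibration dimension (Ramaswamy and Agarwal, 2016). From this literature we take two ideas: the distributions sharing a minimizer form a convex set, and symmetry of second derivatives restricts how these sets fit together (Osband, 1985; Fissler and Ziegel, 2016). Jia (2026) uses such convex fibres to obtain lower bounds for central moments. Arguments that differentiate the target do not apply directly to an optimal policy, which is locally constant on a dense open set. We know of no earlier bound of our kind for this target.

Section 2 states the problem. Section 3 constructs a cost, and Section 4 shows that it is nearly optimal. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Data

There are $d\ge2$ states, $m\ge2$ actions and $n=md$ state-action pairs. We write $s_i$ for the state of the pair $i$. An observation is a transition $o=(i,R,S')$.

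A *design* $w$ is a positive probability vector on the pairs. It combines the state distribution and the behavior policy. An *environment* $\kappa=(\kappa_i)$ gives the law of $(R,S')$ for each pair, so that $o$ has law $w\otimes\kappa$. We take $R\in\{0,1\}$ and require all outcomes to have positive probability. These restrictions only strengthen the lower bounds, and Theorem 3.1 holds for any rewards in $[0,1]$.

The Markov decision process (MDP) of $\kappa$ is $M=(r_i,p_i)_i$, where $r_i$ is the mean reward and $p_i$ is the law of $S'$. We call $(r_i,p_i)$ *row* $i$. An MDP has $md^2$ free parameters.

### 2.2 Policy

Fix $\gamma\in(0,1)$. The optimal value function and Q-function are the unique solutions of
$$Q(i)=r_i+\gamma p_i\cdot V,\qquad V(s)=\max_{i:s_i=s}Q(i).$$
The *gap* of pair $i$ is $\Delta_i=V(s_i)-Q(i)$. The pair is optimal if $\Delta_i=0$ and suboptimal otherwise. A policy $\pi$ selects one pair per state, and it is optimal when all its pairs are. An MDP is *fully tied* if every pair is optimal, as happens when the actions have no effect.

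Let $X$ be the $n\times d$ matrix with rows $e_{s_i}-\gamma p_i$, and let $X_\pi$ be the submatrix of rows selected by $\pi$. Then
$$XV=r+\Delta,\qquad X\mathbf 1=(1-\gamma)\mathbf 1,\qquad X_\pi^{-1}=\sum_{k\ge0}\gamma^kp_\pi^k\ge I\ \text{ entrywise}. \tag{2.1}$$

### 2.3 Stationarity Assumptions

Suppose the MDP switches once from $M$ to $M'$. Assumption SA1 of LSWF says that $M=M'$. Their null hypothesis SA3 holds exactly when $M$ and $M'$ have the same $Q$.

Their SA4, stationarity of the optimal policy, fails if $M$ and $M'$ share no optimal policy and the first regime is long enough. Indeed, the time-dependent optimal Q-function converges to that of $M$ as one moves back from the switch.

### 2.4 Segment Costs

A *cost* consists of a nonempty set $\Theta$ and a real loss $\ell(\theta;o)$ that is bounded below. For laws $P,P'$ of a transition, define the minimal risk and the *gain*
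$$C(P)=\inf_{\theta\in\Theta}\mathbb E_P\,\ell(\theta;o),\qquad G(P,P')=C\Big(\frac{P+P'}2\Big)-\frac{C(P)+C(P')}2 .$$
The gain is the limiting reduction in cost per observation from splitting at a change in the middle of the sample. Since $C$ is concave, $G\ge0$, with equality exactly when $C$ is affine between $P$ and $P'$. Positivity therefore does not depend on where the change lies. By the law of large numbers, a positive gain eventually exceeds any penalty that is sublinear in the sample size.

We call a cost *consistent at $w$* if, for every environment, the infimum is attained and a fixed map $\theta\mapsto\pi_\theta$ sends every minimizer to an optimal policy.

**Remark 1.** When $\gamma=0$, take $\Theta$ to be the finite set of policies and $\ell(\pi;o)=-R\,\mathbb I(i\in\pi)/w_i$. This is the criterion behind outcome weighted learning (Zhao et al., 2012). It is consistent and has dimension zero.

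## 3 A Cost for the Optimal Policy

Throughout, put
$$k_0=\Big(m-\frac12\Big)d(d-1).$$

Let the columns of $B\in\mathbb R^{d\times(d-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Let $\Theta$ consist of all $(\pi,U)$, with $\pi$ a policy and $U\in\mathbb R^{n\times d}$, such that

1. $U^\top U=I-\zeta\zeta^\top$ for some $\zeta\in\mathbb R^d$ with $|\zeta|<1$;
2. the last column $u$ of $U$ is positive on the pairs of $\pi$, is zero elsewhere, and sums to $1/2$.

Write $U_i$ for row $i$ of $U$, set $\varepsilon=(1-\gamma)^2/(8d^2\sqrt m)$, and define
$$\ell\big((\pi,U);(i,R,S')\big)=-\frac1{w_i}\,U_i\cdot\Big(B^\top(e_{s_i}-\gamma e_{S'}),\ \varepsilon R\Big). \tag{3.1}$$

**Theorem 3.1 (Upper bound).** *The cost (3.1) is semialgebraic and consistent at $w$, and $\dim\Theta\le k_0+(d-1)$.*

**Remark 2.** The vector $u$ acts as the occupancy measure in the linear program for an MDP (Puterman, 1994, Section 6.9). The other columns come from the dual formula for the nuclear norm. That norm has a kink at rank-deficient matrices, and the kink enforces the Bellman equation exactly.

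## 4 Limits of Cost-Based Detection

We first bound the number of parameters and then describe the resulting false alarms.

### 4.1 Number of Parameters

We use the following assumptions.

- **A1 (Tameness).** The set $\Theta$ lies in a Euclidean space. It and the functions $\ell(\cdot\,;o)$ are definable in an o-minimal structure on the real field.
- **A2 (Policy sensitivity).** For one given design $w$, we have $G(w\otimes\kappa,w\otimes\kappa')>0$ whenever $\kappa$ and $\kappa'$ share no optimal policy.

**Remark 3.** By Wilkie (1996), A1 holds for anything described by finitely many real constants, arithmetic operations, exponentials, logarithms, comparisons and optimizations. This includes multinomial likelihoods, hinge losses, and ReLU or softmax networks. The set $\Theta$ has a well-defined dimension, to which discrete parameters contribute nothing. Some such assumption is needed, since the digits of a single real number can encode an entire model.

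**Remark 4.** Every cost that is consistent at $w$ satisfies A2. If the gain is zero, a minimizer for the mixture is a minimizer for both environments, so its policy is optimal in both.

**Theorem 4.1 (Lower bound).** *Under A1 and A2,*
$$\dim\Theta\ge k_0-(d-1).$$
*Let $\mu$ be the state marginal of $w$. If A2 is required only for environments with $\sum_iw_ip_i=\mu$, then $\dim\Theta\ge k_0-2(d-1)$.*

With Theorem 3.1, this shows that the least dimension of a tame cost is within $d-1$ of $k_0$, whether one asks for policy sensitivity or for consistency. As $d$ grows, this is a fraction $1-1/(2m)$ of the model.

The second statement covers the trajectory data of LSWF. In those environments, a trajectory that starts from $\mu$ and follows the behavior policy has design $w$ at all times, before and after the change.

**Remark 5.** For $d\ge3$ we have $k_0-(d-1)>md$. Hence no tame loss whose parameter is a Q-table is policy sensitive. Fitted Q-iteration uses only $md$ coefficients, but it solves an estimating equation and does not minimize one fixed loss.

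### 4.2 False Alarms

Fix an MDP $M^\circ$ with $0<r_i^\circ<1$ and $p_i^\circ>0$. Each nearby $M$ is the MDP of the environment
$$\kappa^M_i(1,s')=r_i^\circ p_i(s')+(r_i-r_i^\circ)p_i^\circ(s'),\qquad \kappa^M_i(0,s')=p_i(s')-\kappa^M_i(1,s'), \tag{4.1}$$
which is affine in $M$. The gain between two such MDPs means the gain between these environments at the design $w$.

**Theorem 4.2 (Alarms under SA3).** *Suppose A1 and A2 hold and $M^\circ$ is fully tied. Every neighborhood of $M^\circ$ contains a nonempty open set of MDPs $M$ with the following property. The MDPs that have zero gain against $M$ lie in an affine space of dimension at most $md+d(d+1)/2-1$. If $d\ge3$, almost every small change from $M$ that satisfies SA3 therefore has positive gain.*

LSWF point out that a detector may mistake a change of behavior policy for a change of environment. The next assumption rules this out.

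- **A3 (Design invariance).** $G(w'\otimes\kappa,w''\otimes\kappa)=0$ for all designs $w',w''$ and all environments $\kappa$.

**Theorem 4.3 (Reduction to SA1).** *Under A2 and A3, the gain is positive whenever the two MDPs differ, whatever the two designs. Tameness is not required.*

## 5 Discussion

Among segment costs, asking only about the optimal policy saves about half of one action's transition matrix. This supports the choice in LSWF of comparing solutions of estimating equations.

The results have several limits. The bounds in Theorems 3.1 and 4.1 differ by $2(d-1)$, and we have not closed this gap. The cost in Section 3 uses the design and is intended only to show that the lower bound is nearly sharp. The lower bound concerns one fixed loss on single transitions. It does not cover losses on longer stretches of a trajectory, or losses that change with the sample size.

Finally, the proof uses sensitivity arbitrarily near ties. If the gaps of all suboptimal actions exceed a known constant and the optimal policy is unique, least squares over a fine finite grid of models is consistent. Such a margin condition excludes a treatment effect that fades through zero.

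## Appendix A: Proofs

We use the following standard facts about o-minimal structures (van den Dries, 1998, Chapters 4 and 7; van den Dries and Miller, 1996, Section 4).

- **(F1)** Infima, closures, derivatives and subdifferentials of definable objects are definable.
- **(F2)** A definable map on a definable smooth manifold is $C^2$ outside a closed definable subset of smaller dimension. If finitely many definable sets cover the manifold, one has nonempty interior.
- **(F3)** A nonempty definable set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$. In particular $\dim\overline E=\dim E$.
- **(F4)** Definable maps do not increase dimension. The image of a manifold under a definable $C^1$ map has dimension equal to the largest rank of the derivative.

### A.1 Proof of Theorem 3.1

Write $V=Bv+c\mathbf 1$, so that $|v|\le\sqrt d/(1-\gamma)$, and put $Z=[XB,\ \varepsilon XBv]$. By (2.1), the risk of $(\pi,U)$ is
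$$-\langle U,[XB,\ \varepsilon r]\rangle=-\langle U,Z\rangle+\varepsilon\,u\cdot\Delta-\varepsilon c(1-\gamma)/2 .$$
Since $U$ has operator norm at most one, $\langle U,Z\rangle$ is at most the nuclear norm $\|Z\|_*$. Also $u\cdot\Delta\ge0$, with equality exactly when $\pi$ is optimal. Consistency follows if some element of $\Theta$ attains both equalities.

The matrix $Z$ has rank $d-1$. Its kernel is spanned by the unit vector $\nu=(-\varepsilon v,1)/\sqrt{1+\varepsilon^2|v|^2}$. Let $O$ be obtained from $Z$ by replacing its nonzero singular values by one. Then $O$ has the same column space as $XB$, and
$$O^\top O=I-\nu\nu^\top,\qquad \langle O,Z\rangle=\|Z\|_*,\qquad |Oe_d|\le\varepsilon|v|\le\frac{1-\gamma}{8d\sqrt n}.$$

Since $\|X\|\le2\sqrt n$, the vector
$$y=\frac{1-\gamma}{2d}\mathbf 1+B(XB)^\top Oe_d$$
is positive. Take an optimal $\pi$, and let $u$ equal $X_\pi^{-\top}y$ on $\pi$ and zero elsewhere. By (2.1), $u$ is positive on $\pi$ and sums to $1/2$. Moreover $(XB)^\top u=B^\top y=(XB)^\top Oe_d$.

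Thus $z=(u-Oe_d)/\nu_d$ is orthogonal to the columns of $O$. As $1/(2\sqrt d)\le|u|\le1/2$, we have $0<|z|<1$. The matrix $U=O+z\nu^\top$ has last column $u$ and satisfies
$$U^\top U=I-(1-|z|^2)\nu\nu^\top,\qquad \langle U,Z\rangle=\|Z\|_* .$$
This proves consistency.

It remains to count dimensions. For fixed $\pi$, the column $u$ has $d-1$ degrees of freedom. The vector $\zeta$ has $d-1$ more, because $\zeta_d^2=1-|u|^2$. Given the positive definite Gram matrix $I-\zeta\zeta^\top$, column $k\le d-1$ of $U$ has prescribed length and prescribed inner products with $u$ and the $k-1$ earlier columns. It therefore lies on a sphere of dimension $n-k-1$. The total is
$$2(d-1)+\sum_{k=1}^{d-1}(n-k-1)=k_0+(d-1).\qquad\square$$

### A.2 Proofs of Theorems 4.1 and 4.2

We first state three lemmas, whose proofs are in Sections A.3–A.5.

Let $H$ be a finite convex function on an open convex set. A linear subspace $W$ of directions is *rigid at $M$* if $H$ is affine on no nondegenerate segment with midpoint $M$ and direction in $W$. Where $H$ is $C^2$, any subspace on which its Hessian is positive definite is rigid. A convex function that is not affine has a rigid line at some point.

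**Lemma A.1 (Partial minimization).** *Let $H(z,\xi)$ be convex near $(0,0)\in Z\times W$, with $W$ rigid at $(0,0)$. For every small $\delta>0$ there is $\lambda\in W$ such that, for all $z$ in a ball about $0$, every minimizer in*
$$H^\flat(z)=\min_{|\xi|\le\delta}\{H(z,\xi)-\lambda\cdot\xi\}$$
*has $|\xi|<\delta$. Call such a point $(z,\xi)$ a lift of $z$. The function $H^\flat$ is convex, and it is definable if $H$ is. Moreover:*

- *(a) If $H^\flat$ is affine on a segment, then $H$ is affine between any lifts of its endpoints.*
- *(b) If $W'\subset Z$ is rigid for $H^\flat$ at $z$, then $W'\oplus W$ is rigid for $H$ at some lift of $z$.*
- *(c) If $H(0,\cdot)$ is $C^2$ near $0$, its Hessian is positive definite at some $\xi$ with $|\xi|<\delta$.*

Let $I$ be a set of pairs containing at least one pair for each state. Let $\mathcal M_I$ be the set of MDPs with these rows, real mean rewards and positive transition probabilities. It is an open subset of an affine space. A convex function on a ball in $\mathcal M_I$ is *separating* if the endpoints of every segment on which it is affine share an optimal policy.

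**Lemma A.2 (Removing one action).** *Let $|I|>d$, and let $H$ be definable and separating on a ball about a fully tied MDP in $\mathcal M_I$. The ball contains an MDP with exactly one suboptimal pair $j$, at which some $(d-1)$-dimensional space of directions that change only row $j$ is rigid.*

**Lemma A.3 (Sign of a determinant).** *Let $H$ be convex and definable on a ball about a $d\times d$ matrix of rank $d-1$. Suppose $H$ is affine on no segment whose endpoints have determinants of strictly opposite signs. Then $H$ is $C^2$ near some nonsingular matrix at which its Hessian has rank at least $d(d-1)/2$.*

The lemmas combine as follows.

**Proposition A.4.** *Let $|I_0|>d$, and let $H$ be definable and separating on a ball about a fully tied MDP in $\mathcal M_{I_0}$. On some nonempty open subset, $H$ is $C^2$ and its Hessian has rank at least*
$$(|I_0|-d-1)(d-1)+d(d-1)/2 .$$

*Proof.* For $I\subset I_0$ covering all states, let $\mathcal S(I)$ be the set of MDPs whose optimal pairs are exactly $I$. It is a semialgebraic manifold with coordinates $V$, $p$ and $(\Delta_i)_{i\notin I}$. We remove pairs from $I$ one at a time while maintaining this property:

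> There is a space $W$ of directions that change only rows outside $I$, with $\dim W=|I_0\setminus I|(d-1)$, which is rigid on a nonempty open subset of $\mathcal S(I)$.

It holds for $I=I_0$ with $W=0$.

**Step 1: choosing a base point.** Suppose the property holds and $|I|>d$. Consider any $j\in I$ whose state has another pair in $I$. By (F2), the restriction of $H$ to $\mathcal S(I\setminus j)$ is $C^2$ outside a definable set of dimension at most
$$\dim\mathcal S(I\setminus j)-1=\dim\mathcal S(I).$$
That set is disjoint from $\mathcal S(I)$. By (F3), its closure meets $\mathcal S(I)$ in a set of smaller dimension.

We can therefore choose $M\in\mathcal S(I)$ at which $W$ is rigid, and a ball $\Omega$ about $M$, such that $H$ is $C^2$ on $\mathcal S(I\setminus j)\cap\Omega$ for all such $j$. Shrink $\Omega$ so that the pairs outside $I$ are suboptimal throughout it.

Apply Lemma A.1 at $M$, with $Z$ the directions of the rows in $I$, and with all lifts in $\Omega$. This gives a function $H^\flat$ near a fully tied MDP in $\mathcal M_I$. A point and its lifts have the same optimal policies, so $H^\flat$ is separating by part (a).

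**Step 2: the case $|I|>d+1$.** Apply Lemma A.2 to $H^\flat$ to obtain a pair $j$ and a space $W'$. By part (b), $W'\oplus W$ is rigid at a point of $\mathcal S(I\setminus j)\cap\Omega$. These directions change only suboptimal rows, so small moves along them stay in $\mathcal S(I\setminus j)$, where $H$ is $C^2$.

By part (c) and continuity, the Hessian in these directions is positive definite on a nonempty open subset of $\mathcal S(I\setminus j)$. The property thus holds for $I\setminus j$.

**Step 3: the case $|I|=d+1$.** One state has two pairs. Let $j$ be one of them, and let $\pi$ be the policy that avoids $j$, with value $V^\pi=X_\pi^{-1}r_\pi$. Restricting $X$ and $r$ to the rows in $I$ gives
$$\det[X,r]=\pm\det(X_\pi)\,\{r_j+\gamma p_j\cdot V^\pi-V^\pi(s_j)\}.$$
The factor $\det X_\pi$ never vanishes. Hence the two signs of $\det[X,r]$ correspond to the two policies being uniquely optimal.

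Freeze row $j$. Let $A$ be the $d\times d$ matrix whose row $i\ne j$ consists of the first $d-1$ entries of $X_i-X_j$, followed by $r_i-r_j$. Since $\gamma>0$, this is an affine coordinate system for the other rows. Since $X\mathbf 1=(1-\gamma)\mathbf 1$, row and column operations give
$$\det[X,r]=\pm(1-\gamma)\det A,\qquad \operatorname{rank}A=\operatorname{rank}[X,r]-1 .$$
In particular $A$ has rank $d-1$ at the tied MDP.

Lemma A.3 now gives a rigid space of dimension $d(d-1)/2$ for $H^\flat$ at an MDP with a unique optimal policy. Its lifts lie in an open set on which $H$ is $C^2$, by Step 1. Parts (b) and (c) of Lemma A.1 finish the proof. $\square$

**Proof of Theorem 4.1.** Take $M^\circ$ fully tied and put $H(M)=-C(w\otimes\kappa^M)$, with $\kappa^M$ as in (4.1). This function is convex, definable and separating. By Proposition A.4 with $|I_0|=md$, its Hessian has rank at least $k_0-(d-1)$ on an open set.

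Let $a(\theta)$ be the slope of the affine function $M\mapsto-\mathbb E_{w\otimes\kappa^M}\ell(\theta;o)$. At a point $M$ of that open set, choose a sequence $\theta_k$ approaching the minimal risk. The losses $\ell(\theta_k;o)$ are bounded, because $\ell$ is bounded below and all outcomes have positive probability. A subsequence of the affine functions therefore converges to a minorant of $H$ that touches it at $M$. Hence $\nabla H(M)\in\overline{a(\Theta)}$. By (F3) and (F4), the Hessian rank is at most $\dim\Theta$.

For the second statement, take $p_i^\circ=\mu$ for all $i$. Take $r_i^\circ=1/2$, except that $r^\circ_{i_0}=1/4$ for one pair $i_0$. Keep $r_{i_0}$ fixed, let the other rows vary, and set
$$p_{i_0}=\Big(\mu-\sum_{i\ne i_0}w_ip_i\Big)\Big/w_{i_0}.$$
This family is affine, and $i_0$ is suboptimal near $M^\circ$. The same argument applies with $|I_0|=md-1>d$. $\square$

**Proof of Theorem 4.2.** Take $M$ in the open set given by Proposition A.4, applied on an arbitrarily small ball. If $M'$ has zero gain against $M$, then $M'-M$ lies in the kernel of the Hessian at $M$. This kernel has dimension at most
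$$md^2-k_0+d-1=md+d(d+1)/2-1 .$$
The MDPs with the same $Q$ as $M$ solve the $md$ independent equations $r_i'+\gamma p_i'\cdot V=Q(i)$. They form an affine space of dimension $md(d-1)$, which is larger when $d\ge3$. $\square$

### A.3 Proof of Lemma A.1

The case $W=0$ is trivial. Otherwise put $f=H(0,\cdot)$, and consider the closed convex set
$$\operatorname{conv}\{(\xi,t):|\xi|=\delta,\ t\ge f(\xi)\}.$$
It does not contain $(0,f(0))$. If it did, $0$ would be a positive convex combination of points on the sphere with equality in Jensen's inequality. Then $f$ would be affine on their convex hull, contradicting rigidity.

A strictly separating hyperplane cannot be vertical, since $0$ lies in the convex hull of the sphere. So there is $\lambda$ with
$$f(\xi)-\lambda\cdot\xi>f(0)\quad\text{for }|\xi|=\delta. \tag{A.1}$$
By continuity, the same inequality holds for $H(z,\cdot)$ when $z$ is small. All minimizers are then interior. Partial minimization preserves convexity and definability.

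For (a), the convex function $H-\lambda\cdot\xi$ on the lifted segment lies above the affine function $H^\flat$ and agrees with it at both ends. The two therefore coincide.

For (b), let $\xi$ be an extreme point of the set of minimizers at $z$. Suppose $H$ is affine on a segment centered at $(z,\xi)$ with direction $(z',\xi')\in W'\oplus W$. Along $z+tz'$, the convex function $H^\flat$ lies below an affine function and touches it at $t=0$. It is therefore affine there, so $z'=0$. A short part of the segment then consists of minimizers, so $\xi'=0$.

For (c), inequality (A.1) shows that $f(\xi)-\lambda\cdot\xi-\eta|\xi|^2$ has an interior minimizer for small $\eta>0$. At that point $\nabla^2f\succeq2\eta I$. $\square$

### A.4 Proof of Lemma A.2

Here and in Section A.5, $g(M)$ denotes the lexicographically largest element of the subdifferential $\partial H(M)$. It is a definable function of $M$. The *contact set*
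$$K(M)=\{M':H(M')=H(M)+\langle g(M),M'-M\rangle\}$$
is convex, and $H$ is affine on it. Recall also that if a convex function is affine on a segment, a subgradient at an interior point of the segment is a subgradient along all of it.

The proof has four steps. We choose $j$, minimize over the directions of row $j$ that are already rigid, show that the remaining ones have no kink at the tie, and find curvature in them just off the tie.

**Step 1: choosing the pair.** Let $\mathcal T$ be the manifold of fully tied MDPs in the ball, with coordinates $(V,p)$. Fix a state $s$ with at least two pairs. Call a pair $j$ at $s$ *passive at* $M\in\mathcal T$ if $K(M)$ contains an MDP that differs from $M$ only in row $j$ and satisfies $r_j+\gamma p_j\cdot V<V(s)$, where $V$ is the optimal value of $M$.

The pairs at $s$ cannot all be passive at $M$. If they were, fix one pair $i$ at $s$ and average the MDPs just described over $j\ne i$. The average lies in $K(M)$, has optimal value $V$, and has $i$ as its only optimal pair at $s$. Two different choices of $i$ contradict separation.

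By (F2), there are a pair $j$ at $s$ and a nonempty open set $\mathcal U\subset\mathcal T$ on which $j$ is never passive. Shrink $\mathcal U$ so that $H|_{\mathcal U}$ is $C^2$ and its Hessian in $p_j$, with the other coordinates fixed, has constant rank $\rho$.

**Step 2: reducing to one row.** Fix $(V^\circ,p^\circ)\in\mathcal U$. Let $W\subset\mathbf 1^\perp$ be the range of that Hessian at this point. Let $Y$ be its orthogonal complement in $\mathbf 1^\perp$, and put $q=\dim Y=d-1-\rho$.

For small $v,x\in Y$, $\xi\in W$ and $y\in\mathbb R$, put $V=V^\circ+v$ and define an MDP by
$$p_i=p_i^\circ,\qquad r_i=V(s_i)-\gamma p_i^\circ\cdot V\qquad(i\ne j),$$
$$p_j=p_j^\circ+x+\xi,\qquad r_j=V(s)-\gamma p_j^\circ\cdot V-\gamma(x+\xi)\cdot V^\circ+\gamma y .$$
It depends affinely on $(v,x,y,\xi)$, and $(x,y,\xi)$ affects only row $j$. Since $\xi\cdot v=0$,
$$r_j+\gamma p_j\cdot V-V(s)=\gamma(y+x\cdot v).$$
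Thus the MDP lies in $\mathcal U$ when $y+x\cdot v=0$, and $j$ is its only suboptimal pair when $y+x\cdot v<0$.

The space $W$ is rigid at the origin. Let $F(v,x,y)$ be the partial minimum over $\xi$ given by Lemma A.1. By part (b), it suffices to find a $q$-dimensional space of $(x,y)$-directions that is rigid for $F$ at a point with $y+x\cdot v<0$. This is trivial if $q=0$, so assume $q\ge1$.

**Step 3: behavior at the tie.** Put $\Gamma(v,x)=F(v,x,-x\cdot v)$. For fixed $v$ this function is affine in $x$. Otherwise it would have a rigid line, and parts (b) and (c) of Lemma A.1 would give a point of $\mathcal U$ where the Hessian in $p_j$ has rank above $\rho$. Write
$$\Gamma(v,x)=\alpha(v)+\beta(v)\cdot x .$$

It follows that, for fixed $v$, all the points $(v,x,-x\cdot v)$ have the same subgradients of $F$. Let $(a,b,u)$ be one of them, with components corresponding to $(v,x,y)$. Near $(v,x)$, the function $\Gamma$ lies above the smooth function given by the subgradient inequality. It lies below the $C^2$ function obtained by freezing $\xi$ at a minimizer. Both touch it at $(v,x)$.

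Hence $\Gamma$ is differentiable, with $\nabla_v\Gamma=a-ux$. Comparing the coefficients of $x$ gives
$$D\beta(v)=-uI. \tag{A.2}$$
So $u=u(v)$ is the same for all subgradients, and $F$ is differentiable in $y$ at the tie.

We claim that, for small $t>0$,
$$F(v,x,-x\cdot v-t)>\Gamma(v,x)-u(v)\,t. \tag{A.3}$$
The weak inequality holds by convexity. Suppose equality holds, and let $M$ and $M'$ be lifts of $(v,x,-x\cdot v)$ and $(v,x,-x\cdot v-t)$.

Pull $g(M)$ back to the coordinates $(v,x,y,\xi)$. Its $\xi$-component is $\lambda$, since $H$ is differentiable in $\xi$ at $M$. Its other components therefore form a subgradient of $F$, so its $y$-component is $u(v)$. Equality in (A.3) then says that $M'\in K(M)$. This makes $j$ passive at $M$, a contradiction.

**Step 4: curvature off the tie.** If $q=1$, then (A.3) and differentiability at $y=0$ show that $F(0,0,\cdot)$ is not affine on $y<0$. The $y$-direction is rigid somewhere there, as required.

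Let $q\ge2$, and work on a small cube in $v$. By (A.2), each coordinate $\beta_k$ depends only on $v_k$ and has derivative $-u(v)$. Thus $u$ depends only on $v_1$ and also only on $v_2$, so it is constant.

Subtract the linear function $uy+\beta(0)\cdot x$ from $F$, which does not affect rigidity. Now $F=\alpha(v)$ on the tie. By (A.3), $F>\alpha(v)$ wherever $t=-(y+x\cdot v)>0$.

Fix a small $\eta>0$. Take a point with $t>0$ and $|x|<\eta$ near which $F$ is $C^2$, and write $(F_x,F_y)$ for the partial gradient there. The gradient inequality towards $(v,x',-x'\cdot v)$ gives
$$(F_x-F_y\,v)\cdot(x'-x)+F_y\,t<0\qquad\text{for }|x'-x|\le\eta .$$
Taking $x'=x$ shows that $F_y<0$. Optimizing over $x'$ then gives
$$|F_x/F_y-v|\le t/\eta .$$

Such points are dense in this region by (F2). Letting $t\downarrow0$ shows that the closure of the set of ratios $F_x/F_y$ contains a ball in $Y$. By (F3) and (F4), the map $(v,x,y)\mapsto(F_x,F_y)$ has rank at least $q$ at one of these points.

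A set of rows of a positive semidefinite matrix has the same rank as the corresponding principal submatrix. So the Hessian of $F$ in $(x,y)$ has rank at least $q$ at that point, which gives the required rigid space. $\square$

### A.5 Proof of Lemma A.3

Shrink the ball so that its singular matrices form a smooth hypersurface $\Sigma$ of matrices of rank $d-1$. We use two properties of the selection $g$.

First, $g(A)$ is an extreme point of $\partial H(A)$. The subdifferential is the convex hull of the limits of nearby gradients, and the gradient is continuous on its domain (Rockafellar, 1970, Theorems 25.5 and 25.6). Hence $g(A)$ is a limit of gradients at nonsingular points near which $H$ is $C^2$. By (F3) and (F4), it suffices to show that $g|_\Sigma$ has rank at least $d(d-1)/2$ somewhere.

Second, the level sets of $g$ are convex. If $g(A)=g(A')$, then $H$ is affine between $A$ and $A'$. At intermediate points the subdifferential contains $g(A)$ and is contained in $\partial H(A)$, so it has the same largest element.

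By (F2), we may pass to a ball about some $A_0\in\Sigma$ in which $g|_\Sigma$ and
$$\Phi(A)=\big(g(A),\ \ker A,\ \ker A^\top\big),\qquad A\in\Sigma,$$
are $C^2$ and of constant rank. Multiplying on both sides by fixed invertible matrices, and transforming $g$ accordingly, we may assume $A_0=\operatorname{diag}(I_{d-1},0)$. The tangent space of $\Sigma$ at $A_0$ is
$$T=\left\{x=\begin{pmatrix}J&b\\ c^\top&0\end{pmatrix}\right\},\qquad\dim T=d^2-1 .$$
Write $b(x)$ and $c(x)$ for the indicated blocks, and $Dg$ for the derivative of $g|_\Sigma$ at $A_0$.

**Step 1: the form $b(x)\cdot c(x)$ is semidefinite on $\ker Dg$.** For $x\in\ker Dg$, choose a $C^2$ curve $A(t)$ in the level set of $g|_\Sigma$ with $A(0)=A_0$ and $A'(0)=x$. Differentiating $\det A(t)=0$ twice gives
$$\det\frac{A(t)+A(-t)}2=t^2\,b(x)\cdot c(x)+o(t^2).$$
All these midpoints lie in one convex set on which $H$ is affine. Their determinants cannot take both signs, which proves the claim.

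The form $b\cdot c$ on $\mathbb R^{2(d-1)}$ has signature $(d-1,d-1)$. The image of $\ker Dg$ under $(b,c)$ therefore has dimension at most $d-1$.

A matrix in $\Sigma$ with blocks $\mathsf J,\mathsf b,\mathsf c$ has right and left kernels spanned by $(-\mathsf J^{-1}\mathsf b,1)$ and $(-\mathsf J^{-\top}\mathsf c,1)$. Consequently
$$T_0:=\ker D\Phi(A_0)=\{x\in\ker Dg:\ b(x)=c(x)=0\},$$
and
$$\dim\ker Dg\le\dim T_0+d-1. \tag{A.4}$$

**Step 2: $T_0$ contains no nonzero skew-symmetric matrix.** Suppose $\operatorname{diag}(J,0)\in T_0$ with $J^\top=-J\ne0$. Each level set of $\Phi$ is convex, is a manifold, and is closed in the ball. It is therefore the intersection of an affine space with the ball.

Extend $\operatorname{diag}(J,0)$ to a $C^1$ vector field $\psi(A)\in\ker D\Phi(A)$ on $\Sigma$. For $(A,t)$ near $(A_0,0)$,
$$A+t\psi(A)\in\Sigma,\qquad \Phi\big(A+t\psi(A)\big)=\Phi(A). \tag{A.5}$$
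The tangent space of $\Sigma$ at $A_t=\operatorname{diag}(I+tJ,0)$ is again $T$, so $N=D\psi(A_0)$ maps $T$ into $T$. Differentiating the kernel components of (A.5) at $A_0$ gives $(I+tJ)^{-1}b(x+tNx)=b(x)$, and similarly for $c$. Thus
$$b(Nx)=Jb(x),\qquad c(Nx)=J^\top c(x). \tag{A.6}$$

Define $\mathcal B_t(x,x')=\langle D(g|_\Sigma)(A_t)x,\,x'\rangle$ on $T$. This form is symmetric, because the one-form $\langle g,dA\rangle$ on $\Sigma$ is the differential of $H|_\Sigma$. It is positive semidefinite, because subgradients are monotone. The first component of (A.5) gives
$$\mathcal B_t(x+tNx,\ x'+tNx')=\mathcal B_0(x,x')+t\,\mathcal B_0(x,Nx').$$
Hence $\mathcal B_0(x,Nx')$ is symmetric in $x$ and $x'$. So $N$ preserves $\ker\mathcal B_0$ and induces a self-adjoint operator on $T/\ker\mathcal B_0$.

The characteristic polynomial $\chi$ of this operator has only real roots, and $\chi(N)T\subset\ker\mathcal B_0$. On the range $E$ of $J$, all eigenvalues of $J$ are nonreal. Thus $\chi(J)$ and $\chi(J^\top)$ are invertible on $E$. By (A.6), the image of $\ker\mathcal B_0$ under $(b,c)$ contains $E\times E$.

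Since $\dim E\ge2$, the form $b\cdot c$ has both a positive definite plane and a negative definite plane in $\ker\mathcal B_0$. On $\ker\mathcal B_0$, the map $Dg$ takes values in the line $T^\perp$. So $\ker Dg$ has codimension at most one in $\ker\mathcal B_0$ and meets both planes nontrivially. This contradicts Step 1.

**Step 3: counting dimensions.** By Step 2, $\dim T_0\le d(d-1)/2$. By (A.4),
$$\operatorname{rank}Dg\ge(d^2-1)-\frac{d(d-1)}2-(d-1)=\frac{d(d-1)}2.\qquad\square$$

### A.6 Proof of Theorem 4.3

We may assume $\ell\ge0$. Put $C_i(\kappa_i)=\inf_\theta\mathbb E_{\kappa_i}\ell(\theta;(i,R,S'))$, which is concave in $\kappa_i$. As $w'\to e_i$, we have $C(w'\otimes\kappa)\to C_i(\kappa_i)$. The lower bound follows by dropping the other rows, and the upper bound by fixing $\theta$. By A3, $C(w'\otimes\kappa)$ is affine in $w'$. Therefore
$$C(w'\otimes\kappa)=\sum_iw_i'\,C_i(\kappa_i).$$
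For any two designs, the gain between $\kappa$ and $\kappa'$ is thus zero exactly when every $C_i$ is affine between $\kappa_i$ and $\kappa_i'$.

Suppose $C_i$ is affine between two laws whose rows differ by $(\delta r,\delta p)\ne0$. Let $(\bar r,\bar p)$ be the midpoint of these rows, and let $s=s_i$. Build an environment in which every pair at $s$ has the midpoint law. At each other state $s'$, give every pair uniform transitions and a common mean reward $\varrho_{s'}\in(0,1)$.

All policies in this environment have the same value $V$. As $\varrho$ varies, $V$ fills a relatively open subset of the hyperplane
$$\bar r+\gamma\bar p\cdot V-V(s)=0 .$$
The affine function $\delta r+\gamma\,\delta p\cdot V$ cannot vanish on this set. If it did, it would be a multiple of the left side above. The linear parts of these two functions take the values $0$ and $\gamma-1$ at $\mathbf 1$. The multiple would therefore be zero, giving $(\delta r,\delta p)=0$.

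Choose $\varrho$ with $\delta r+\gamma\,\delta p\cdot V\ne0$, and replace the law of pair $i$ by each of the two original laws in turn. In one case $r_i+\gamma p_i\cdot V<V(s)$, so no optimal policy uses $i$. In the other case the inequality is reversed. Policies avoiding $i$ still have value $V$ and can be improved, so every optimal policy uses $i$.

The two environments share no optimal policy, yet their gain is zero. This contradicts A2. $\square$
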